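# Learning under curved drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Freund and Mansour showed how to learn when the distribution of the examples moves along a straight line. We study motion along a polynomial curve of fixed degree $k$. Labels are binary, predictions lie in $[0,1]$, and at every moment some member of a class of VC dimension $d$ has error at most $\eta$. The goal is expected error $(1+\alpha)\eta$. For $k=1$ this takes $\tilde O(d/(\alpha^2\eta))$ examples, as it does without drift. For $k\ge2$ we show that the optimal number of examples is $e^{c_k/\alpha}d/\eta$, up to factors polynomial in $\alpha$, provided that $d\ge k$, that $\alpha$ is small, and that $\eta$ is small enough in terms of $\alpha$. The constant solves an extremal problem for polynomials, with $c_2=2$ and $c_k=2\ln k+O(1)$. Our algorithm uses a nonlinear vote. For some classes, a learner that outputs a member of the class needs $\Omega(d/\eta^{3/2})$ examples under quadratic drift to come within any fixed multiple of $\eta$.

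## 1 Introduction

When the distribution of the examples changes with time, a learner must decide what its old examples say about the present. The classical models bound the change made in one step [HL94, Bar92], and their optimal error rates are known [BL96, Lon99].

Freund and Mansour [FM97] allowed fast change, as long as the last $n$ distributions lie close to a line. Their algorithm extrapolates the error of each hypothesis, giving negative weights to the oldest examples, and selects the hypothesis with the best estimate. Under exactly linear drift its excess error is $\tilde O(\sqrt{d/n})$. They viewed their model as the first-order term of a power series in time. They asked for lower bounds, and whether estimators other than linear ones could do better.

In this paper we study these questions for the higher terms of the series, when the noise is low. Suppose that probabilities are polynomials of degree $k$ in time, and that at each moment some hypothesis has error at most $\eta$. How many examples are needed to predict with error $(1+\alpha)\eta$? Without drift the answer is of order $d/(\alpha^2\eta)$ [DL95, MQZ26]. Under linear drift the bound of [FM97] gives $\tilde O(d/(\alpha^2\eta^2))$. We first show that a small change in their weights improves this to $\tilde O(d/(\alpha^2\eta))$.

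Our main result is that no such improvement extends to the next term of the series. For $k\ge2$, $d\ge k$, small $\alpha$ and sufficiently small $\eta$, the optimal number of examples lies between constant multiples of

$$\alpha^{3}e^{c_k/\alpha}\,\frac d\eta\qquad\text{and}\qquad\alpha^{-16}e^{c_k/\alpha}\,\frac d\eta ,$$

with the same constant $c_k$ in both bounds. In particular, for quadratic drift and $d/\eta\ll n\le d/\eta^{4/3}$, the minimax error is

$$\eta\left(1+\frac{2+o(1)}{\ln(\eta n/d)}\right).$$

Our second result concerns *proper* learners, which select a hypothesis from the class. For some classes they need $\Omega(d/\eta^{3/2})$ examples to reach any fixed multiple of $\eta$, whatever estimator they use. The exponent is tight. Our algorithm reaches $2\eta$ with $O(d/\eta)$ examples for every class.

The reason for the difference is that a nonnegative linear function cannot fall to zero and recover, while a parabola can. Think of a mail filter that fails on one kind of message, which briefly became rare at some moment in the past. The filter was excellent at that moment and is poor now. Such dips can be placed at every time scale. Together they keep the best error low throughout the past, without supplying a hypothesis that is good at present. The constant $c_k$ measures how many scales one polynomial can cover.

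The closest earlier work is [FM97]. Later results on drift replace the $L_1$ distance by discrepancies [MM12], adapt to unknown drift [MU23], or give faster rates under Bernstein or Massart conditions [BN26a, BN26b, MCDD26]. The general bounds in these papers are obtained by minimizing a windowed or weighted training error over the class. For a fixed distribution, proper learners lose only a logarithmic factor at low noise [HLZ24], and improper learners remove it [HLZ24, AHV25, MQZ26]. To our knowledge, neither the exponential dependence on $1/\alpha$ nor the polynomial cost of properness was known under drift.

Section 2 defines the model, and Section 3 treats linear drift. Section 4 presents the voting algorithm, and Section 5 proves the two lower bounds. Section 6 estimates $c_k$. Some open problems appear in Section 7.

## 2 Preliminaries

An example is a pair $z=(x,y)\in X\times\{0,1\}$. As in [FM97], a predictor is a function $g:X\to[0,1]$ and its loss is $\ell_g(z)=|g(x)-y|$. One may read $g(x)$ as the probability of predicting 1. The class $\mathcal H$ consists of binary predictors and has VC dimension $d\ge1$. We make the usual measurability assumptions.

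We index distributions by their *age* $s\in[0,1]$, so that $s=0$ is the present. A *path of degree $k$* is a family of distributions $(\mathcal D_s)_{s\in[0,1]}$ such that $\mathcal D_s(A)$ is a polynomial in $s$ of degree at most $k$ for every event $A$. The learner knows $\mathcal H$ and $k$, receives independent examples $z_i\sim\mathcal D_{i/n}$ for $1\le i\le n$, and outputs a predictor $g$. We write $\epsilon_s(g)$ for the mean of $\ell_g$ under $\mathcal D_s$. The learner's expected error is $\mathrm E\,\epsilon_0(g)$.

The *noise is at most $\eta$* if for every $s$ some $h\in\mathcal H$ has $\epsilon_s(h)\le\eta$. We always take $0<\eta\le1$. Our guarantees compare the learner with $\eta$, whereas [FM97] compares it with $\inf_h\epsilon_0(h)\le\eta$. Thus our lower bounds also hold for their benchmark, while our upper bounds need low noise in the past as well as the present.

The symbols $c$ and $C$ denote positive constants that depend only on $k$ and may change from line to line. We call $\alpha>0$ *small* if it is below such a constant. We write $x_+=\max(x,0)$.

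Let $\mathcal P_k$ be the set of polynomials of degree at most $k$ that are nonnegative on $[0,1]$, and let $\|p\|=\max_{[0,1]}|p|$. We use two standard facts.

* *Markov's inequality* (see [BE95]): on an interval of length $L$, a polynomial of degree at most $k$ satisfies $\max|p'|\le 2k^2L^{-1}\max|p|$.
* *Sauer's lemma*: $\mathcal H$ has at most $(e+er/d)^d$ restrictions to any $r$ points.

The constant in our bounds is

$$c_k=\sup_p I(p),\qquad I(p)=\int_0^\infty(1-p(u))_+\,\frac{du}{u},\tag{1}$$

where $p$ ranges over polynomials of degree at most $k$ with $p(0)=1$ and $p\ge0$ on $[0,\infty)$. The following lemma is proved in Section 6.

**Lemma 1.** *The supremum in (1) is attained. Moreover $c_1=0$, $c_2=2$, and $2\ln k-1\le c_k\le2\ln(k+1)+1$.*

We will compare such integrals with sums. If $p$ has degree at most $k$ and is nonnegative on $[v,ve^{m\alpha}]$, where $v>0$, then

$$\left|\sum_{j=1}^m\bigl(1-p(ve^{j\alpha})\bigr)_+-\frac1\alpha\int_v^{ve^{m\alpha}}(1-p(u))_+\frac{du}u\right|\le k.\tag{2}$$

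Indeed, $t\mapsto(1-p(ve^t))_+$ takes values in $[0,1]$ and has at most $k$ monotone pieces, so its total variation on $[0,m\alpha]$ is at most $k$.

## 3 Selecting a hypothesis under linear drift

We need a deviation bound that improves when errors are small. The next lemma is a weighted form of the offset symmetrization of [LRS15].

**Lemma 2.** *Let $z_i\sim Q_i$ be finitely many independent examples, and let $z_i'$ be independent copies. Let $\mathcal L$ be a class of $[0,1]$-valued functions, with $\Pi$ distinct restrictions to the points $z_i,z_i'$. If $|a_i|\le v_i\le W$ and $\beta>0$, then*

$$\mathrm E\sup_{\ell\in\mathcal L}\sum_i\Bigl[a_i\bigl(Q_i\ell-\ell(z_i)\bigr)-\beta v_i\bigl(Q_i\ell+\ell(z_i)\bigr)\Bigr]\le\frac W{2\beta}\,\mathrm E\ln\Pi ,$$

*where $Q_i\ell$ is the mean of $\ell$ under $Q_i$.*

*Proof.* Put $U_i=\ell(z_i')-\ell(z_i)$ and $V_i=\ell(z_i')+\ell(z_i)$, so that $U_i^2\le V_i$. By Jensen's inequality and symmetry, the left side is at most $\mathrm E\sup_\ell Y_\ell$, where $Y_\ell=\sum_i(\pm a_iU_i-\beta v_iV_i)$ with independent uniform signs. Condition on the examples and let $\kappa=2\beta/W$. Then

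$$\mathrm E\,e^{\kappa Y_\ell}\le\exp\sum_i\bigl(\kappa^2Wv_iV_i/2-\kappa\beta v_iV_i\bigr)=1 .$$

Hence the conditional expectation of $\sup_\ell Y_\ell$ is at most $\kappa^{-1}\ln\Pi$. ∎

The exact weights of [FM97] are $w_i=(4n+2-6i)/(n(n-1))$. They satisfy $\sum w_i=1$, $\sum iw_i=0$ and $|w_i|\le4/n$. We add a small constant to each weight, which in effect aims the estimator at a moment slightly before the present. As in [FM97], the drift need only be approximately linear.

**Theorem 3.** *Let $(\mathcal D_s)$ be any family of distributions with noise at most $\eta$. Suppose that for some distribution $\mathcal G$, with error function $\epsilon_{\mathcal G}$,*

$$|\epsilon_s(h)-(1-s)\epsilon_0(h)-s\epsilon_{\mathcal G}(h)|\le\gamma\qquad\text{for all }h\in\mathcal H,\ s\in[0,1].$$

*Let $n\ge\max(d,2)$, $\Delta=\frac dn\ln\frac{en}d$ and $\lambda=\min(1/4,\sqrt{\Delta/\eta})$. If $\hat h\in\mathcal H$ minimizes $\hat S(h)=\sum_i(w_i+\lambda/n)\ell_h(z_i)$, then*

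$$\mathrm E\,\epsilon_0(\hat h)\le\eta+C\bigl(\gamma+\sqrt{\eta\Delta}+\Delta\bigr).$$

*Proof.* Let $\bar e(h)=\frac1n\sum_i\ell_h(z_i)$, and let $\bar\epsilon(h)$ and $S(h)$ be the means of $\bar e(h)$ and $\hat S(h)$. Apply Lemma 2 to the losses of $\mathcal H$ together with the zero function. First take $a_i=\pm(w_i+\lambda/n)$, $v_i=W=5/n$ and $\beta=\lambda/20$. Then take $a_i=-1/n$, $v_i=W=1/n$ and $\beta=1/2$. We obtain a random variable $\xi\ge0$ with $\mathrm E\,\xi\le C\Delta/\lambda$ such that, throughout $\mathcal H$,

$$|\hat S-S|\le\tfrac\lambda4(\bar\epsilon+\bar e)+\xi,\qquad\bar e\le3\bar\epsilon+\xi .$$

Thus $|\hat S-S|\le\lambda\bar\epsilon+2\xi$. The properties of the weights give $|S-\epsilon_0-\lambda\bar\epsilon|\le4\gamma$. Therefore, for every $h\in\mathcal H$,

$$\epsilon_0(\hat h)\le\hat S(h)+2\xi+4\gamma\le\epsilon_0(h)+2\lambda\bar\epsilon(h)+4\xi+8\gamma .$$

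Choose $h$ with $\epsilon_{2\lambda}(h)\le\eta$. Then $(1-2\lambda)\epsilon_0(h)+2\lambda\epsilon_{\mathcal G}(h)\le\eta+\gamma$. Since $\bar\epsilon\le\epsilon_0+\epsilon_{\mathcal G}+\gamma$, it follows that $\epsilon_0(h)+2\lambda\bar\epsilon(h)\le(1+8\lambda)(\eta+\gamma)+\gamma$. Take expectations and substitute $\lambda$. ∎

This theorem also gives a proper learner for paths of degree $k$. For $\alpha\le1$, keep only the $n'=\lfloor\sqrt{\alpha\eta}\,n\rfloor$ most recent examples, rescale their ages, and take $\mathcal G=\mathcal D_{n'/n}$. Markov's inequality bounds the second derivative of $\epsilon_s(h)$ by $C$, so $\gamma\le C\alpha\eta$. After adjusting $\alpha$ by a constant factor, we obtain expected error at most $(1+\alpha)\eta$ whenever

$$n\ge C\alpha^{-5/2}\,\frac d{\eta^{3/2}}\,\ln\frac2{\alpha\eta}.\tag{3}$$

## 4 The voting algorithm

To replace $\eta^{3/2}$ by $\eta$ in (3), we need a predictor that stays accurate on a fraction of the window that does not shrink with $\eta$. We build one from hypotheses that are each accurate at a single age. Throughout this section $k\ge2$ and $\alpha$ is small.

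### 4.1 Combining hypotheses from different ages

By Lagrange interpolation there is a constant $b\in(0,1]$ such that the values of any $p\in\mathcal P_k$ at any $k+1$ of the points $l/(2k+1)$, $1\le l\le2k+1$, sum to at least $b\|p\|$. Set

$$m=\lceil c_k/\alpha^2\rceil,\qquad M=m+2k+1,\qquad\theta=\frac b{2k^2m},\qquad\tau=\theta e^{-m\alpha}.$$

Note that $\tau\ge c\alpha^2e^{-c_k/\alpha}$. We use $M$ ages:

$$s_j=\tau e^{j\alpha}\quad(1\le j\le m),\qquad s_{m+l}=\frac l{2k+1}\quad(1\le l\le2k+1).$$

Call $p\in\mathcal P_k$ *normalized* if its maximum on $[0,\tau]$ is 1. The key fact is that, at these ages, two polynomials together can lose essentially no more through their dips than one can.

**Lemma 4.** *If $p$ and $q$ are normalized, then $\sum_{j=1}^M\min(p(s_j),q(s_j))\ge(1-\alpha-C\alpha^2)M$.*

*Proof.* Assume that $\|q\|\le\|p\|$. Choose $s_0\in[0,\tau]$ with $p(s_0)=1$, and define

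$$\tilde p(u)=(1+u)^k\,p\!\left(\frac{s_0+u}{1+u}\right).$$

This polynomial is admissible in (1). Under the substitution $s=(s_0+u)/(1+u)$, the interval $[\tau,\theta]$ corresponds to part of $[0,2\theta]$. We have $ds/s\le du/u$ and $(1-p(s))_+\le(1-\tilde p(u))_++ku$. Hence

$$\int_\tau^\theta(1-p(s))_+\frac{ds}s\le c_k+2k\theta\le c_k+\alpha .$$

By (2),

$$\sum_{j\le m}\min(p(s_j),1)\ge m-c_k/\alpha-k-1\ge(1-\alpha)m-k-1 .$$

Markov's inequality gives $q\ge1-2k^2\theta\|q\|$ on $[0,\theta]$. So replacing $\min(p,1)$ by $\min(p,q)$ lowers this sum by at most $2k^2m\theta\|q\|=b\|q\|$.

At $k+1$ of the remaining $2k+1$ ages, the minimum is attained by the same polynomial. These ages contribute at least $b\|q\|$, which repays the loss. The total is thus at least $(1-\alpha)M-3k-2$, and $M\ge c_k/\alpha^2$. ∎

For a set of voters $A\subseteq\{1,\dots,M\}$, define

$$\Lambda(A)=\inf_{p\text{ normalized}}\ \sum_{j\in A}p(s_j),\qquad\phi(A)=\frac{\Lambda(A)}{\Lambda(A)+\Lambda(A^c)} .$$

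The quantity $\Lambda$ is a variant of the Christoffel function of approximation theory [Nev86]. By Lemma 4 the denominator is at least $(1-\alpha-C\alpha^2)M$. The *vote* of $h_1,\dots,h_M$ is the predictor $f(x)=\phi(\{j:h_j(x)=1\})$.

**Theorem 5.** *On every path of degree $k$, the vote $f$ of any binary hypotheses $h_1,\dots,h_M$ satisfies*

$$\max_{0\le s\le\tau}\epsilon_s(f)\le(1+\alpha+C\alpha^2)\,\frac1M\sum_{j=1}^M\epsilon_{s_j}(h_j).$$

*Proof.* Let $X_A$ be the set of inputs on which exactly the voters in $A$ say 1. The functions $p_A(s)=\mathcal D_s(X_A\times\{0\})$ and $q_A(s)=\mathcal D_s(X_A\times\{1\})$ belong to $\mathcal P_k$. For $s\le\tau$, the definition of $\Lambda$ gives

$$\epsilon_s(f)=\sum_A\frac{\Lambda(A)p_A(s)+\Lambda(A^c)q_A(s)}{\Lambda(A)+\Lambda(A^c)}\le\frac{\sum_A\bigl(\sum_{j\in A}p_A(s_j)+\sum_{j\notin A}q_A(s_j)\bigr)}{(1-\alpha-C\alpha^2)M}.$$

The last numerator equals $\sum_j\epsilon_{s_j}(h_j)$. ∎

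### 4.2 Finding a good vote from examples

Let $\mathcal F$ be the class of votes of $M$ members of $\mathcal H$. To avoid a factor $\ln(1/\eta)$, we minimize the training error over $\mathcal F$ on several disjoint samples and combine the results. This idea comes from [Sim15, AHLZ24], and our analysis by level sets adapts that of [AHLZ24].

Put $\beta=\alpha^2$ and $T=\lceil1/\beta\rceil$. For $1\le t\le T$ let

$$I_t=\{1\le i\le\tau n:\ i\equiv t\bmod T\},\qquad J_t=\{i\in I_t:\ i\le\beta^2\tau n\}.$$

The algorithm finds $f_t\in\mathcal F$ that minimizes

$$\frac1{|J_t|}\sum_{i\in J_t}\ell_f(z_i)+\frac\beta{|I_t|}\sum_{i\in I_t}\ell_f(z_i).\tag{4}$$

It outputs $g=(\sum_tf_t-1)/(T-2)$, clipped to $[0,1]$. If some $J_t$ is empty, it outputs an arbitrary predictor. It does not need to know $\eta$.

**Theorem 6.** *Let $k\ge2$ and let $\alpha$ be small. For every class of VC dimension $d$ there is a learner that, on every path of degree $k$ with noise at most $\eta$, achieves*

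$$\mathrm E\,\epsilon_0(g)\le(1+\alpha)\eta+C\alpha^{-16}e^{c_k/\alpha}\,\frac dn .$$

*Proof.* Let $W=4T/(\beta^2\tau n)$ and $\eta_1=\max(\eta,MdW/\beta^3)$. We show that the algorithm above satisfies

$$\mathrm E\,\epsilon_0(g)\le(1+\alpha+C\beta)\eta_1.\tag{5}$$

This suffices, because $MdW/\beta^3\le C\alpha^{-16}e^{c_k/\alpha}d/n$, and running the algorithm with $\alpha-C\alpha^2$ in place of $\alpha$ changes this bound by only a constant factor.

We may assume $W\le1$, since otherwise (5) is trivial. Write (4) as $\sum_{i\in I_t}v_i\ell_f(z_i)$. We have $|J_t|\ge\beta^2\tau n/(2T)$ and $|I_t|\le2\tau n/T$, so $\beta^3W/8\le v_i\le W$. Let $P_t=\sum_{i\in I_t}v_i\mathcal D_{i/n}$, a measure of total mass $1+\beta$.

*Step 1: $P_t\ge\mathcal D_0$.* Fix an event $A$. Let $p(s)=\mathcal D_s(A)$ and $Q=\max_{[0,\tau]}p$. By Markov's inequality, $p(i/n)\ge p(0)-2k^2\beta^2Q$ for $i\in J_t$. Also $p\ge Q/2$ on a subinterval of $[0,\tau]$ of length $\tau/(4k^2)$. Since $\tau n/T\ge4/\beta^2$, this subinterval contains a constant fraction of the ages $i/n$ with $i\in I_t$. Thus

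$$P_t(A)\ge p(0)-2k^2\beta^2Q+c\beta Q\ge p(0).$$

*Step 2: the error of $f_t$ on a fixed set.* For a fixed example $z$, let $\rho_t(z)=\mathrm E\,\ell_{f_t}(z)$. By Theorem 5, some fixed member of $\mathcal F$ has expected score (4) at most $(1+\alpha+C\beta)\eta$. The same bound therefore holds for the expected score of $f_t$. As the weights are positive, it also holds for the part of that score that comes from a fixed set $R$ of examples.

Apply Lemma 2 to the functions $\ell_f\mathbf 1_R$, $f\in\mathcal F$, with $a_i=v_i$. If $r$ points of the double sample fall in $R$, then $\Pi\le(e+er/d)^{Md}$. Moreover $\mathrm E\,r\le16P_t(R)/(\beta^3W)$. By concavity,

$$(1-\beta)\int_R\rho_t\,dP_t\le(1+\alpha+C\beta)\eta+\frac{WMd}{2\beta}\ln\left(e+\frac{16e\,P_t(R)}{\beta^3Wd}\right).$$

The last term increases with $W$. Since $W\le\beta^3\eta_1/(Md)$ and $M\le C/\beta$, it is at most

$$\frac{\beta^2\eta_1}2\ln\left(e+\frac{CP_t(R)}{\beta^7\eta_1}\right).$$

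For $0<u<1$, take $R=\{\rho_t>u\}$ and put $y(u)=\eta_1^{-1}\int_R\rho_t\,dP_t$. Then $P_t(R)\le\eta_1y(u)/u$. Using $\ln(e+By)\le\ln(e+B)+y$ and solving for $y(u)$, we get

$$y(u)\le1+\alpha+C\beta+\beta^2\ln(1/u).$$

Define $\Psi(\rho)=\rho$ for $\rho>\beta^2$, and $\Psi(\rho)=T\rho^2$ otherwise. By Fubini's theorem,

$$\int\Psi(\rho_t)\,dP_t\le\eta_1\left(y(\beta^2)+T\int_0^{\beta^2}y(u)\,du\right)\le(1+\alpha+C\beta)\eta_1.\tag{6}$$

*Step 3: combining the predictors.* For either label, the definition of $g$ gives

$$\ell_g(z)\le\frac{\bigl(\sum_t\ell_{f_t}(z)-1\bigr)_+}{T-2}.$$

Numbers $x_t\in[0,1]$ satisfy $(\sum_tx_t-1)_+\le\sum_{t<t'}x_tx_{t'}$, because $\sum_{t<t'}x_tx_{t'}-\sum_tx_t+1$ is multilinear and nonnegative at the vertices of the cube.

Fix $z$. Take the terms with $\rho_t(z)>\beta^2$ out of the positive part, and apply this inequality to the others. The $f_t$ are independent, so

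$$(T-2)\,\mathrm E\,\ell_g(z)\le\sum_{t:\rho_t(z)>\beta^2}\rho_t(z)+\Bigl(\sum_{t:\rho_t(z)\le\beta^2}\rho_t(z)\Bigr)^2\le\sum_t\Psi(\rho_t(z)).$$

Integrating against $\mathcal D_0$ and using Step 1 and (6) proves (5). ∎

The theorem tolerates the kind of approximation allowed in [FM97]. If the law of each $z_i$ is only within $L_1$ distance $\gamma$ of $\mathcal D_{i/n}$, the bound grows by at most $C\gamma$. To see this, define $P_t$ from the true laws and replace $\eta$ by $\eta+\gamma$. Step 1 is applied only to $\Psi(\rho_t)$, which takes values in $[0,1]$, and for this function it loses at most $2\gamma$.

## 5 Lower bounds

Both constructions hide a hypothesis that is good only in the very recent past. The hiding uses Assouad's method [Ass83]. At all other ages the noise is kept low by *decoys*, which are of no use at present.

The input space is finite. It consists of decoy points $e_j$, a point $x_*$, and $d$ pairs $\{x_l^0,x_l^1\}$. Paths are indexed by $\sigma\in\{0,1\}^d$. For parameters $a,\omega>0$ we set

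$$\mathcal D_s(x_l^{\sigma_l},0)=a(s/\omega)^2,\qquad\mathcal D_s(x_l^{1-\sigma_l},0)=2a+a(s/\omega)^2.\tag{7}$$

No other mass depends on $\sigma$, and all mass that we do not assign goes to $(x_*,0)$. Let $h_\sigma$ be the indicator of $\{x_1^{\sigma_1},\dots,x_d^{\sigma_d}\}$.

**Lemma 7.** *If $\sigma$ and $\sigma'$ differ in one coordinate, the total variation distance between the corresponding laws of the sample is at most $\delta=\sqrt{2\pi a\omega n}$.*

*Proof.* The squared Hellinger distance $\sum_z(\sqrt{P(z)}-\sqrt{Q(z)})^2$ is subadditive over products and bounds the squared total variation distance. With $v=i/(n\omega)$, the $i$th example contributes

$$2a\bigl(\sqrt{2+v^2}-v\bigr)^2\le\frac{4a}{1+v^2}.$$

The sum over $i$ is at most $4an\omega\int_0^\infty dv/(1+v^2)=\delta^2$. ∎

### 5.1 Arbitrary learners

Here the decoys are copies of the extremal polynomial in (1), placed at geometrically spaced time scales.

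**Theorem 8.** *Let $d\ge k\ge2$, let $\alpha$ be small, and let $\eta\le ce^{-kc_k/\alpha}$. There is a class of VC dimension $d$ such that, whenever*

$$n\le c\,\alpha^3e^{c_k/\alpha}\,\frac d\eta,$$

*every learner has expected error greater than $(1+\alpha)\eta$ on some path of degree $k$ with noise at most $\eta$. If $d\ge C/\alpha^2$, this holds for every class of VC dimension $d$.*

*Proof.* Let $p$ attain the supremum in (1). It is not constant, so after rescaling its argument we may assume $p\ge1$ on $[1,\infty)$. Fix a constant $B$ with $|1-p(u)|\le Bu$ on $[0,1]$. Set

$$\Gamma=\frac{c_k}\alpha-B-k,\qquad m=\left\lfloor\frac{(1-4\alpha)\Gamma}\alpha\right\rfloor,\qquad\mu=\frac\eta{m+(1+\alpha)\Gamma}.$$

Then $c_k/\alpha-C\le m\alpha\le c_k/\alpha$ and $\mu\Gamma\le2\alpha\eta$.

Use (7) with $a=\mu\Gamma/d$ and $\omega=\alpha^{-2}e^{-m\alpha}$. In addition, give each of the $2d$ paired points mass $a$ with label 1. For $1\le j\le m$, put $\lambda_j=\alpha e^{j\alpha}$ and

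$$\mathcal D_s(e_j,1)=\mu,\qquad\mathcal D_s(e_j,0)=\mu\,p(\lambda_js).$$

The assigned mass is at most $C\eta e^{km\alpha}\le1$, so this defines a path of degree $k$.

*The class.* Let $\mathcal H$ consist of all the $h_\sigma$ and the indicators of the sets $E_s=\{e_j:p(\lambda_js)<1\}$, $s\in[0,1]$. A shattered set lies in the support of one hypothesis, so it consists only of paired points or only of decoys. In the first case its largest possible size is $d$. In the second case its size is at most $k$. This is because $E_s$ is determined by the signs of the polynomial $(p(\lambda s)-1)/\lambda$, whose degree in $\lambda$ is less than $k$, and the negativity sets of a $k$-dimensional space of functions have VC dimension at most $k$. So $\mathcal H$ has VC dimension $d$.

*The noise.* At every age, the predictor that always says 0 has error

$$\mu(m+2\Gamma)=\eta+(1-\alpha)\mu\Gamma .$$

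The error of any predictor $g$ equals this quantity minus its *gain*,

$$\sum_xg(x)\bigl(\mathcal D_s(x,1)-\mathcal D_s(x,0)\bigr).$$

For $s\le\alpha\omega$, the gain of $h_\sigma$ is at least $(1-\alpha^2)\mu\Gamma$. For $\alpha\omega\le s\le1$, the interval $[\alpha s,\alpha se^{m\alpha}]$ contains $[\alpha,1]$. By (2), the gain of the indicator of $E_s$ is then

$$\mu\sum_{j=1}^m(1-p(\lambda_js))_+\ge\mu\left(\frac{c_k-B\alpha}\alpha-k\right)=\mu\Gamma .$$

Hence the noise is at most $\eta$.

*The learner.* At age 0 the decoys contribute nothing to the gain, since $p(0)=1$. The point $x_*$ contributes at most 0. Pair $l$ contributes $a\bigl(g(x_l^{\sigma_l})-g(x_l^{1-\sigma_l})\bigr)$. For uniformly random $\sigma$, Lemma 7 bounds the expectation of this contribution by $a\delta$. Our assumption on $n$ gives

$$\delta^2\le4\pi\alpha^{-1}e^{-m\alpha}\,\eta n/d\le\alpha^2 .$$

The expected gain is thus at most $\alpha\mu\Gamma$. So for some $\sigma$ the expected error is at least $\eta+(1-2\alpha)\mu\Gamma$. This exceeds $(1+\alpha)\eta$, because

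$$\alpha\eta=\mu\bigl(\alpha m+\alpha(1+\alpha)\Gamma\bigr)\le(1-3\alpha+\alpha^2)\mu\Gamma<(1-2\alpha)\mu\Gamma .$$

Finally, take any class of VC dimension $d\ge C/\alpha^2$. The same construction, with $\lfloor(d-m-1)/2\rfloor\ge d/4$ pairs, fits inside a set that the class shatters. ∎

By (3), some restriction on $\eta$ is necessary. For $k=2$ ours is essentially the right one, since it asks that $e^{2/\alpha}$ be at most a constant multiple of $\eta^{-1/2}$.

Let $R_k(n,d,\eta)$ be the minimax expected error over paths of degree $k$ with noise at most $\eta$, for the worst class of VC dimension $d$.

**Corollary 9.** *Fix $k\ge2$. If $\eta n/d\to\infty$, with $d\ge k$ and $\eta n/d\le\eta^{-1/(k+1)}$, then*

$$R_k(n,d,\eta)=\eta\left(1+\frac{c_k+o(1)}{\ln(\eta n/d)}\right).$$

*Proof.* Let $L=\ln(\eta n/d)$ and fix $0<\zeta<1/(k+1)$. With $\alpha=(1+\zeta)c_k/L$, the last term in Theorem 6 is $o(\eta/L)$. With $\alpha=(1-\zeta)c_k/L$, the conditions of Theorem 8 hold for large $L$, because $\eta n/d=e^L$ and $\eta\le e^{-(k+1)L}$. Let $\zeta$ tend to 0. ∎

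### 5.2 Learners that select a hypothesis

We now show that the exponent $3/2$ in (3) is optimal for proper learners, even if only the distribution of the inputs changes.

**Theorem 10.** *Let $K\ge1$, $d\ge1$ and $\eta\le K^{-3/2}/128$. There is a class of VC dimension $d$ such that, whenever*

$$n\le cK^{-9/4}\,\frac d{\eta^{3/2}},$$

*every proper learner, even a randomized one, has expected error greater than $K\eta$ on some path of degree 2 with noise at most $\eta$. All labels on this path are 0.*

*Proof.* Let $A=4K$ and $r=4A^{3/4}\sqrt\eta\le1$. Use (7) with $a=A\eta/(2d)$ and $\omega=r\sqrt{A/2}$. Let $r_j=r(1+A^{-1/2})^j$ for $j=0,1,\dots$, stopping at the first $r_j\ge1$. Set

$$\mathcal D_s(e_j,0)=A\eta\,(1-s/r_j)^2 .$$

Since $|1-s/r_j|\le2/r_j$, the decoys have total mass at most $4A(1+\sqrt A)\eta/r^2\le3/8$. The pairs have total mass at most $(A+2)\eta/r^2\le1/8$. So the path is well defined.

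Let $\mathcal H$ consist of the $h_\sigma$ and the indicators of single decoys. Its VC dimension is $d$. For $s\le r$ we have $\epsilon_s(h_\sigma)=\eta(s/r)^2\le\eta$. For $s>r$, the first $r_j\ge s$ satisfies $0\le1-s/r_j\le A^{-1/2}$, so the indicator of $e_j$ has error at most $\eta$. Thus the noise is at most $\eta$.

At age 0, each decoy hypothesis has error $A\eta$. The error of $h_{\sigma'}$ is $A\eta/d$ times the Hamming distance between $\sigma'$ and $\sigma$, which is never larger. We may therefore assume that the learner outputs some $h_{\sigma'}$.

In Lemma 7 we have $\delta^2\le CA^{9/4}\eta^{3/2}n/d\le1/16$. So for uniformly random $\sigma$, each coordinate of $\sigma'$ is wrong with probability at least $(1-\delta)/2\ge3/8$. The expected error is at least $3A\eta/8>K\eta$. ∎

The error is an affine function of the predictor, so Theorem 10 also applies to learners that output convex combinations of hypotheses. A guarantee like Theorem 6 for all classes therefore requires predictors outside the convex hull of $\mathcal H$.

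## 6 Bounding the constant in the exponent

It remains to prove Lemma 1. We write $T_l$ for the Chebyshev polynomial of degree $l$.

*Small degrees.* An admissible linear polynomial is at least 1 on $[0,\infty)$, so $c_1=0$. An admissible quadratic $p=1-2au+bu^2$ has $I(p)=0$ if $a\le0$. If $a>0$, then $b\ge a^2$, so $p\ge(1-au)^2$. Hence $c_2=I((1-u)^2)=\int_0^2(2-u)\,du=2$.

*The lower bound.* Let $l$ be the odd member of $\{k,k+1\}$, and put

$$p(u)=\frac{1-T_l(1-2u)}{2l^2u}.$$

This polynomial is admissible, since $T_l'(1)=l^2$ and $T_l\le1$ on $(-\infty,1]$. On $(0,1]$ it is at most $1/(l^2u)$. Integrating over $[l^{-2},1]$ gives $I(p)\ge2\ln l-1$.

*The upper bound.* We adapt the comparison of interpolation nodes in Bojanov's proof of the Remez inequality [Boj93] to the measure $du/u$. Let $p$ be admissible and not constant. For $0<t<1$, the set $E=\{u>0:p(u)\le1-t\}$ is compact. Let $L=L(t)=\int_Edu/u$, and suppose that $L>0$.

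Transfer $T_k$ affinely to $[1,e^L]$, and let $1=y_0<\dots<y_k=e^L$ be its extremal points there. Choose $x_i\in E$ with $\int_{E\cap(0,x_i]}du/u=\ln y_i$. Then $x_j/x_i\ge y_j/y_i$ for $j>i$. Consequently

$$\sum_i\prod_{j\ne i}|1-x_i/x_j|^{-1}\le\sum_i\prod_{j\ne i}|1-y_i/y_j|^{-1}=T_k\!\left(\frac{e^L+1}{e^L-1}\right).$$

The products are the absolute values at 0 of the Lagrange basis polynomials. The equality holds because these values alternate in sign, as do the extreme values of $T_k$.

On $E$, the polynomial $p-(1-t)/2$ has absolute value at most $(1-t)/2$. Interpolating it at the $x_i$ and evaluating at 0 gives

$$\frac{1+t}{1-t}\le T_k\!\left(\frac{e^L+1}{e^L-1}\right).$$

Since $(1+v^2)/(1-v^2)=\cosh(2\operatorname{artanh}v)$, this says that $\operatorname{artanh}\sqrt t\le k\operatorname{artanh}e^{-L/2}$. Hence $e^{L/2}\le\coth(\sqrt t/k)\le(k+1)/\sqrt t$, and

$$I(p)=\int_0^1L(t)\,dt\le2\ln(k+1)+1 .$$

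*Attainment.* Rescaling the argument does not change $I$. So it suffices to consider admissible polynomials $1+\sum_{j\ge1}a_ju^j$ with $\max_j|a_j|=1$, and these form a compact set. For them the integrand in (1) is at most $k$ on $(0,1]$.

For $l\ge0$, the polynomial $v\mapsto p(2^lv)$ has a coefficient of absolute value at least $2^l$. Suppose that it is at most 1 on a closed subset of $[1,2]$ of measure $\nu>0$. That subset contains $k+1$ points at mutual distance at least $\nu/k$, and interpolation gives $2^l\le C\nu^{-k}$. Thus $[2^l,2^{l+1}]$ contributes at most $C2^{-l/k}$ to $I(p)$. The integral therefore converges uniformly on our compact set, so $I$ is continuous there and attains its maximum. ∎

## 7 Summary and open problems

Measured against a uniform bound on the noise, linear drift costs at most a logarithmic factor in the number of examples, and selecting one hypothesis is enough. At low noise, both statements fail for quadratic drift. Coming within a factor $1+\alpha$ of the noise level then takes $e^{2/\alpha}d/\eta$ examples, up to powers of $\alpha$. For some classes, selecting a hypothesis takes order $d/\eta^{3/2}$ examples even to come within a constant factor.

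Several questions remain. We have not optimized the powers of $\alpha$, or the power of $K$ in Theorem 10, and we do not know $c_k$ in closed form for $k\ge3$. Our algorithm minimizes the training error over votes of $M$ hypotheses, and it would be useful to achieve the same bound with an oracle for $\mathcal H$ alone. Finally, our vote relies on binary labels. It is open whether the same constants govern real-valued outputs and classes of finite pseudo-dimension.
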